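# Hardness of predicting the final state of quantized consensus on digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how precisely one can predict the outcome of continuous-time consensus with a uniform quantizer of step $\Delta$, on a fixed strongly connected digraph with rational data. Filippov solutions are known to end in a common quantization cell, which locates every final state within $\Delta/2$ in polynomial time. We show that any smaller error is PSPACE-hard to achieve, and that deciding whether a given agent ends where it started is EXPTIME-complete. Both results hold for unit weights, in-degree at most two, and initial states in three consecutive cells. With two consecutive cells, the final state is computable exactly in polynomial time. On balanced graphs it can be approximated within $\varepsilon\Delta$ in time polynomial in the input length, the number of cells and $1/\varepsilon$. When $\varepsilon$ is given in binary, approximation is PSPACE-hard even on weighted undirected graphs.

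## 1. Introduction

Two basic questions about a consensus protocol are whether the agents settle and where. For the linear protocol $\dot x=-Lx$ on a strongly connected digraph, both have simple answers: every state tends to $w^\top x(0)$, where $w$ is the normalized left null vector of the Laplacian $L$. For discontinuous protocols, most of the literature deals with the first question. We begin with the results closest to this paper.

Wei, Yi, Sandberg and Johansson (2017), see also Wei et al. (2019), studied the Filippov solutions of

$$\dot x=-Lf(x),$$

where $f$ is componentwise monotone and may be discontinuous. Their main application is

$$\dot x=-Lq(x),\qquad q(z)=\Big\lfloor \frac z\Delta+\frac12\Big\rfloor\Delta . \tag{1}$$

They proved that, on any digraph containing a spanning tree, all solutions of (1) approach the practical consensus set

$$\mathcal Q=\{x\mid \exists k\in\mathbb Z \text{ such that } |x_i-k\Delta|\le \Delta/2\text{ for all } i\}.$$

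For undirected graphs this is due to Ceragioli, De Persis and Frasca (2011). Frasca (2012) bounded the settling time on a fixed topology, showed that it can be exponential in the number of agents, and identified the final cell on balanced graphs.

These results do not say where in the cell an agent ends. One might hope for a formula, or at least an efficient algorithm, since on a strongly connected digraph the flow is piecewise linear and nonexpansive and stops in finite time. We show that such a refinement is computationally intractable. To our knowledge, no complexity lower bound was known for (1).

Hardness is known for some related models. Goles et al. (2016) and Chistikov et al. (2020) proved PSPACE-completeness for discrete-time majority dynamics, where thresholds restore a signal at every step. Gamarnik and Katz (2010) proved that stability of a fluid Skorokhod problem from a given initial state is undecidable. Their reflection matrices sustain a periodic clock forever. System (1) can neither amplify a perturbation in its natural norm nor oscillate forever. We therefore build a clock by repeated frequency doubling, and compute with signals that only lose strength. The idea of using an exponentially long trajectory as a clock appears in work on the simplex method (Disser and Skutella, 2015; Fearnley and Savani, 2015).

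The paper makes two contributions, both for strongly connected digraphs with rational data. The first is a pair of lower bounds (Theorem 5.3). It is PSPACE-complete to decide at which of the two ends of the final cell a given agent stops. Hence the error $\Delta/2$, which follows from convergence to $\mathcal Q$, is the best achievable in polynomial time unless P = PSPACE. Moreover, deciding whether an agent ends where it started is EXPTIME-complete, so exact prediction in polynomial time is impossible without any complexity assumption. Unit weights, in-degree at most two and three cells suffice for both bounds.

The second contribution shows what the hardness depends on (Theorems 3.5 and 5.4). With two cells, exact prediction takes polynomial time. On balanced graphs, error $\varepsilon\Delta$ is achievable in time polynomial in the input length, the number of cells and $1/\varepsilon$. Yet exact prediction remains EXPTIME-complete on weighted balanced digraphs, and approximation with $\varepsilon$ in binary is PSPACE-hard on weighted undirected graphs.

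Section 2 fixes the notation. Section 3 describes the solutions of (1) and proves the upper bounds. Section 4 proves hardness for an auxiliary model made of running maxima, and Section 5 transfers it to quantized consensus. Section 6 concludes.

## 2. Preliminaries

Let $\mathcal G$ be a weighted digraph on $n\ge2$ agents, with weights $a_{ij}\ge0$ and $a_{ii}=0$. Agent $i$ *listens to* agent $j$ if $a_{ij}>0$, and we regard this as an edge from $j$ to $i$. The in-degree of $i$ is $d_i=\sum_j a_{ij}$, and $d=\max_i d_i$. The Laplacian is given by $(Ly)_i=\sum_j a_{ij}(y_i-y_j)$. All graphs below are strongly connected.

**Lemma 2.1** (Berman and Plemmons, 1994, Ch. 6). *The kernel of $L$ consists of the constant vectors. There is a unique $w>0$ with $w^\top L=0$ and $\sum_i w_i=1$. Every proper principal submatrix $L_{SS}$ has a nonnegative inverse.*

The graph is *balanced* if $w$ is constant, as it is for undirected graphs. We write $w_{\min}=\min_i w_i$ and $\|y\|_w=\sum_i w_i|y_i|$. Absolute values and inequalities of vectors and matrices are entrywise, and $a^\pm=\max(\pm a,0)$.

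By Lemma 2.1, values given on a nonempty set $I$ of agents extend uniquely to a vector $\nu$ with $(L\nu)_i=0$ for $i\notin I$. The entries of this *harmonic extension* are convex combinations of the given values.

After rescaling the states, we take $\Delta=1$. The intervals $[k-\frac12,k+\frac12]$ with $k\in\mathbb Z$ are the *cells*, and their endpoints are the *thresholds*. The Filippov set-valued map of $q$ is

$$\mathcal F[q](z)=\begin{cases}\{k\}, & |z-k|<\frac12,\\ [k,k+1], & z=k+\frac12,\end{cases}$$

and for a vector it is the product of these sets. It is monotone and odd, and has a closed graph. A *Filippov solution* of (1) is an absolutely continuous function $x$ such that, for almost all $t$,

$$\dot x(t)=-L\nu(t),\qquad \nu(t)\in\mathcal F[q](x(t)),\tag{2}$$

with $\nu$ measurable. We call $\nu_i$ the *output* of agent $i$. Local solutions exist, and bounded ones extend to all $t\ge0$ (Filippov, 1988). We often use the fact that two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree.

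**Lemma 2.2** (Crandall and Liggett, 1971, Theorems I and II and the estimate proving Theorem I). *Let $\mathcal A$ be a set-valued operator on a finite-dimensional normed space. Suppose that $J_h=(\mathrm{Id}+h\mathcal A)^{-1}$ is everywhere defined, single-valued and nonexpansive for all $h>0$. Then every Lipschitz solution of $\dot x\in-\mathcal A(x)$ satisfies*

$$\|x(t)-J_{t/m}^m x(0)\|\le 2t\,m^{-1/2}\|a\|$$

*for all $t>0$, all integers $m\ge1$ and all $a\in\mathcal A(x(0))$.*

An *instance* consists of a graph with rational weights, a rational initial state and a distinguished agent $o$. Let $K$ be the least number of consecutive cells whose union contains all initial states. The *size* $s$ of an instance is its length in bits plus $K$. All hard instances below have $K=3$.

We use two facts from complexity theory. Deciding whether a quantified Boolean formula is true is PSPACE-complete (Stockmeyer and Meyer, 1973). The class EXPTIME contains a language that cannot be decided in time $O(2^k)$ on inputs of length $k$ (Hartmanis and Stearns, 1965).

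## 3. Multi-Agent Systems with Quantized Measurements

In this section we show that the final state is well defined, and we give algorithms for it. After an integer translation, $x(0)$ lies in the cube $\mathcal B=[-\frac12,K-\frac12]^n$. Lemmas 3.1 and 3.3 use graph versions of the classical contraction and entropy arguments for conservation laws (Kruzhkov, 1970).

**Lemma 3.1.** *Solutions of (2) remain in $\mathcal B$. Any two solutions $x,\tilde x$, with outputs $\nu,\tilde\nu$, satisfy*

$$\frac{d}{dt}|x-\tilde x|\le -L|\nu-\tilde\nu|\tag{3}$$

*almost everywhere. In particular, $\|x-\tilde x\|_w$ is nonincreasing, and each initial state has a unique solution.*

**Proof.** For almost all $t$, the derivative of $\max_j x_j$ equals $\dot x_i$ for every maximizing $i$. Among these agents choose one with the largest output. By monotonicity its output is the largest of all, so $\dot x_i\le0$. Thus the maximum is nonincreasing. Likewise the minimum is nondecreasing.

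Where $x_i\ne\tilde x_i$, monotonicity gives $\operatorname{sign}(x_i-\tilde x_i)(\nu_i-\tilde\nu_i)=|\nu_i-\tilde\nu_i|$, and row $i$ of (3) follows from (2). Almost everywhere on the set where $x_i=\tilde x_i$, the left side of that row vanishes and $d_i(\nu_i-\tilde\nu_i)=\sum_j a_{ij}(\nu_j-\tilde\nu_j)$. The right side is then nonnegative by the triangle inequality. Multiplying (3) by $w^\top$ proves the last claim. ∎

Call a vector a *mode* if it is the harmonic extension of values in $\{0,\dots,K-1\}$ from a nonempty set of agents. Modes have $\mathrm{poly}(s)$ bits, so distinct modes differ by at least $2^{-\mathrm{poly}(s)}$ in some entry. The largest and smallest entries of a mode are integers.

A time bound of the following kind is in Frasca (2012). We also need a bound on the number of switches.

**Theorem 3.2.** *The solution enters $\mathcal Q$ at a time $t^*\le2^{\mathrm{poly}(s)}$ and is constant afterwards. The interval $[0,t^*)$ splits into at most $2^{\mathrm{poly}(s)}$ intervals, on each of which $\nu$ equals one nonconstant mode almost everywhere.*

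**Proof.** Points of $\mathcal Q$ are equilibria, so by uniqueness the solution stops at the first time $t^*\le\infty$ at which it lies in $\mathcal Q$. We proceed in three steps.

*(i)* For almost all $t<t^*$, the vector $\nu(t)$ is nonconstant, since otherwise $x(t)\in\mathcal Q$. Also, almost everywhere, each agent at a threshold has $(L\nu)_i=0$. The set of remaining agents is thus nonempty, and $\nu(t)$ is the harmonic extension of their integer outputs.

*(ii)* The integer $k(t)=\lceil\max_i x_i(t)-\frac12\rceil$ is nonincreasing. It splits $[0,t^*)$ into at most $K$ intervals on which it is constant. Fix one, with endpoints $t_1<t_2$ and value $k$.

By (i), all outputs are at most $k$ almost everywhere on this interval. An agent with $x_i>k-\frac12$ therefore has $\nu_i=k$ and $\dot x_i\le0$. So the set of these agents can only shrink, and it is never empty. Hence some agent has output $k$ almost everywhere on the interval.

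*(iii)* Let $S$ consist of all other agents, and put $\zeta^\top=\mathbf 1^\top L_{SS}^{-1}\ge0$. Then $\|\zeta\|_1\le2^{\mathrm{poly}(s)}$. Since $\dot x_S=L_{SS}(k\mathbf 1-\nu)_S$, we have

$$\frac d{dt}\zeta^\top x_S=\sum_i(k-\nu_i)\ge1 .$$

Thus $t_2-t_1\le K\|\zeta\|_1$.

Next apply (3) with $\tilde x(t)=x(t+h)$, and multiply the rows in $S$ by $\zeta^\top$. The output of the agent outside $S$ does not change, and $|\dot x_i|\le dK$ for all $i$. Therefore

$$\int_{t_1}^{t_2-h}\|\nu(t+h)-\nu(t)\|_1\,dt\le dK\|\zeta\|_1\,h$$

for all small $h>0$. So $\nu$ agrees almost everywhere on $(t_1,t_2)$ with a function of total variation at most $dK\|\zeta\|_1$. Each change of mode contributes at least $2^{-\mathrm{poly}(s)}$ to this variation. ∎

We write $x(\infty)=x(t^*)$ for the final state. The next two lemmas prepare its approximation.

**Lemma 3.3.** *The right derivative satisfies $t\,\|\dot x(t^+)\|_w\le K^2$ for all $t\ge0$.*

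**Proof.** Let $V(x)=\sum_i w_i\int_0^{x_i}q(z)\,dz$ be the Lyapunov function of Wei et al. (2017). On $\mathcal B$ it takes values in $[0,K^2/2]$. Let $G$ be a convex function with slope $k+\frac12$ on each interval $[k,k+1]$.

Put $\sigma_i=x_i$ if $x_i$ is a threshold, and $\sigma_i=q(x_i)$ otherwise. In the first case, $\sigma_i$ is a subgradient of $G$ at $\nu_i$, and $\dot x_i=0$ almost everywhere. In the second case, both $\sigma_i\pm\frac12$ are subgradients there. So, almost everywhere,

$$\sigma_i\dot x_i+\tfrac12|\dot x_i|\le\sum_j a_{ij}\big(G(\nu_j)-G(\nu_i)\big).$$

Summing with weights $w_i$ gives $\dot V+\frac12\|\dot x\|_w\le0$, whence $\int_0^\infty\|\dot x\|_w\,dt\le K^2$. Lemma 3.1, applied to time shifts, shows that $\|\dot x(t^+)\|_w$ is nonincreasing. The claim follows. ∎

**Lemma 3.4.** *For $h>0$ and $y\in\mathbb R^n$ there is exactly one point $z=J_hy$ such that $z=y-hL\nu$ for some $\nu\in\mathcal F[q](z)$. The map $J_h$ is nonexpansive in $\|\cdot\|_w$ and preserves $\mathcal B$. For rational $h$ and $y\in\mathcal B$, it is computable in time polynomial in $s$ and the bit lengths of $h$ and $y$.*

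**Proof.** Take two such triples $(y,z,\nu)$ and $(\tilde y,\tilde z,\tilde\nu)$. The numbers $z_i-\tilde z_i$ and $\nu_i-\tilde\nu_i$ never have opposite signs, so

$$|z-\tilde z|+hL|\nu-\tilde\nu|\le|y-\tilde y|.$$

Multiplying by $w^\top$ gives uniqueness and nonexpansiveness. Some agent maximizes both $z$ and $\nu$, and it has $z_i\le y_i$. Together with the same argument for minima, this shows that $\mathcal B$ is preserved.

For existence we may assume $y\in\mathcal B$, by translating and enlarging the cube. We adapt the monotone pivoting of Chandrasekaran (1970). With $z=y-hL\nu$, the goal is

$$\lceil\nu_i\rceil-\tfrac12\le z_i\le\theta_i:=\lfloor\nu_i\rfloor+\tfrac12\quad\text{for all }i.$$

Start with $\nu=0$, for which the left inequalities hold. While some right inequality fails, let $S=\{i\mid z_i\ge\theta_i\}$. Note that $\nu_i$ is an integer outside $S$. Make one of the following moves.

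- If $S$ contains all agents, increase $\nu$ by a constant until some $\lfloor\nu_i\rfloor$ increases.
- Otherwise, let $\nu^*$ agree with $\nu$ outside $S$ and satisfy $(y-hL\nu^*)_S=\theta_S$. Then $\nu^*\ge\nu$ by Lemma 2.1. Move $\nu$ along the segment to $\nu^*$, stopping if some $\lfloor\nu_i\rfloor$ increases.

In either move, $z_i$ stays at least the old $\theta_i$ on $S$ and does not decrease elsewhere. So the left inequalities persist. Applied to an agent maximizing $\nu$, they give $\nu_i\le K$. Thus the integer parts increase at most $nK$ times. After a move that increases none of them, either the goal is met or $S$ grows. Hence there are $O(n^2K)$ moves.

Finally, $\nu^*$ has polynomial bit length, since it is determined by $y$, $h$, $S$ and bounded integers. An early stop occurs at a point $\nu^*+\frac{\nu_i^*-k}{\nu_i^*-\nu_i}(\nu-\nu^*)$ with $k$ an integer. So each move adds only polynomially many bits to a common denominator of $\nu$. ∎

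**Theorem 3.5.** *For instances of size $s$ on strongly connected digraphs, the entries of $x(\infty)$ can be computed*

1. *with error at most $\frac12$ in polynomial time;*
2. *exactly in time $2^{\mathrm{poly}(s)}$;*
3. *exactly in polynomial time if $K\le2$;*
4. *with error at most $\varepsilon\in(0,1)$ in time $\mathrm{poly}(s,1/\varepsilon,1/w_{\min})$ and space $\mathrm{poly}(s,\log(1/\varepsilon))$. On balanced graphs this time is $\mathrm{poly}(s,1/\varepsilon)$.*

**Proof.** *(1)* The average $\bar x=w^\top x$ is conserved, so a cell containing all final states contains $\bar x$. If $\bar x$ is not a threshold, the center of this cell is $q(\bar x)$. If it is a threshold, all agents end at $\bar x$. In both cases $|x_i(\infty)-q(\bar x)|\le\frac12$.

*(2)* At a point $x\notin\mathcal Q$, search all modes for one with $\nu\in\mathcal F[q](x-\tau L\nu)$ for all small $\tau>0$. Theorem 3.2 provides one. It is unique: Lemma 3.1 determines $L\nu\ne0$, and a moving agent determines the additive constant.

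Follow this mode until a moving agent $i$ meets a threshold $\theta$. The new state is $x-\frac{x_i-\theta}{(L\nu)_i}L\nu$. This affine update adds $\mathrm{poly}(s)$ bits to a common denominator. By Theorem 3.2 there are at most $2^{\mathrm{poly}(s)}$ updates.

*(3)* All states lie in $[-\frac12,\frac32]$. If $x\notin\mathcal Q$, there are agents strictly on both sides of $\frac12$. Give output $0$ to those below and output $1$ to those above, and extend harmonically. Agents at $\frac12$ then rest, all others rest or approach $\frac12$, and at least one moves. So at most $n$ updates are needed.

*(4)* Put $t_0=0$ and $t_j=2^{j-1}/d$ for $1\le j\le R$, where $R=\mathrm{poly}(s)$ is large enough that $t_R\ge t^*$. Cross each interval $[t_j,t_{j+1}]$ by $m$ applications of $J_h$, with $h=(t_{j+1}-t_j)/m$.

We have $-\dot x(t_j^+)\in L\mathcal F[q](x(t_j))$. Lemma 3.3 for $j\ge1$, and the bound $|\dot x_i|\le dK$ for $j=0$, give

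$$(t_{j+1}-t_j)\|\dot x(t_j^+)\|_w\le K^2 .$$

By Lemma 2.2, $\|x(t_{j+1})-J_h^m x(t_j)\|_w\le2K^2/\sqrt m$. Since $J_h$ is nonexpansive, these errors and any rounding errors at most add up.

Take $m=\lceil(4RK^2/(\varepsilon w_{\min}))^2\rceil$. After each step, round to the coarsest dyadic grid of spacing at most $\varepsilon w_{\min}/(2Rm)$, which preserves $\mathcal B$. The total error is at most $\varepsilon w_{\min}$ in $\|\cdot\|_w$, hence at most $\varepsilon$ in each entry. The resource bounds follow from Lemma 3.4 and $\log(1/w_{\min})\le\mathrm{poly}(s)$. ∎

## 4. Circuits of Running Maxima

An agent that is pushed against a threshold slides on it, and its integrated output is then a running maximum. In this section we study this operation on its own.

A *circuit* with $m$ *gates* is given by rational numbers $c_i\ge0$, $b_i$ and $p_{ij}$ such that the spectral radius $\rho(|P|)$ is less than $1$. Its solution is the family of continuous functions satisfying

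$$U_i(t)=\max_{0\le\tau\le t}\big(Y_i(\tau)-c_i\big)^+,\qquad Y_i(t)=b_it+\sum_jp_{ij}U_j(t).\tag{4}$$

The circuit is *acyclic* if $P$ is strictly lower triangular.

Equation (4) is a Skorokhod problem in the fixed-point form of Harrison and Reiman (1981). On bounded intervals, its right side is a contraction in a weighted supremum norm, so the solution exists and is unique. If $\ell\ge0$ satisfies

$$|b|+|P|\ell\le\ell,\tag{5}$$

then $U_i(0)=0$ and $U_i$ is $\ell_i$-Lipschitz, because the contraction preserves these properties. The *rates* $u_i=\dot U_i$ and the *slacks* $z_i=U_i-Y_i+c_i$ are nonnegative, and almost everywhere

$$\dot z_i=u_i-b_i-\sum_jp_{ij}u_j,\qquad u_iz_i=0,\qquad z_i(0)=c_i.\tag{6}$$

A *signal* is a function $X=bt+\sum_jp_jU_j$ with rational coefficients. It vanishes at $0$. Its *bound* $\Lambda_X=\lceil|b|+\sum_j|p_j|\ell_j\rceil$ is a Lipschitz constant for it. We write $\mathsf G_c[X]$ for a new gate with $Y_i=X$ and $c_i=c$, and we give this gate the value $\ell_i=\Lambda_X$.

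Fix $N\ge1$ and $T=2^{N+1}$. All identities below are meant on $[0,T]$. We first build a clock.

**Lemma 4.1.** *The triangle waves $W_j(t)=\operatorname{dist}(t,2^j\mathbb Z)$, $0\le j\le N+2$, are signals of an acyclic circuit with $O(N)$ gates and bounds $2^{O(N)}$.*

**Proof.** We have $W_{N+2}=t$. Let $p=2^j$ be the period of $W_j$. We claim that

$$W_{j-1}=t-\tfrac12\mathsf G_p[t+3W_j]-\tfrac12\mathsf G_0[t-3W_j].$$

On the period $[kp,(k+1)p]$, the function $t+3W_j$ rises from $kp$ to $(k+2)p$ in the first half and then falls. It passes $(k+1)p$ after one quarter. So the first gate has slope $4$ on the second quarter of each period and slope $0$ elsewhere.

The function $t-3W_j$ falls from $kp$ in the first half, regains this value after three quarters, and rises to $(k+1)p$. So the second gate has slope $4$ on the fourth quarter and slope $0$ elsewhere. The right side of the claim therefore has slopes $1,-1,1,-1$ on the four quarters. ∎

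**Lemma 4.2.** *Given the clock and a signal $X$, each of the following signals can be built with $O(1)$ further gates and has bound at most $2^{O(N)}\Lambda_X$.*

1. *For $0\le j\le N$ and $h=2^j$, a signal $\mathsf P_jX$ that equals $X((2l-1)h)$ at time $(2l-1)h$, and $\max\{X((2l-1)h),X(2lh)\}$ at time $2lh$, for integers $l\ge1$.*
2. *A signal $\mathsf HX$ whose value at an integer $k\ge1$ is the value of $X$ at the largest odd integer not exceeding $k$.*
3. *A signal $\mathsf DX$ whose value at an integer $k\ge1$ is $X(k-1)$.*

**Proof.** For a signal $Z$, put $\mathsf S_jZ=\mathsf G_0[Z-\Lambda_ZW_j]$. At any time, $Z-\Lambda_ZW_j$ is at most the value of $Z$ at a nearest multiple of $h$, with equality at these multiples. Hence

$$(\mathsf S_jZ)(kh)=\max\{Z(0),Z(h),\dots,Z(kh)\}.\tag{7}$$

Write $\Lambda=\Lambda_X$.

*(1)* The signal $C=2\Lambda(t+W_{j+1})$ equals $4\Lambda lh$ at both times $(2l-1)h$ and $2lh$. If $t$ is one of these times and $\tau\le(2l-2)h$ is a multiple of $h$, then $C(t)-C(\tau)\ge\Lambda(t-\tau)$. So these earlier times can be dropped from (7) for $Z=X+C$. Take $\mathsf P_jX=\mathsf S_j(X+C)-C$.

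*(2)* At integers, $W_1$ is the parity. Let $k'$ be the largest odd integer not exceeding $k$. The value of $t+2W_1$ at $k'$ exceeds its value at any integer $\tau\le k$ by at least $|k'-\tau|$. By (7), $\mathsf S_0(X+\Lambda(t+2W_1))$ equals $X(k')+\Lambda(k'+2)$ at time $k$.

Now $k'+2=k+W_1(k)+1$, and $\min(t,1)=t-\mathsf G_1[t]$ is a signal. So we can take

$$\mathsf HX=\mathsf S_0\big(X+\Lambda(t+2W_1)\big)-\Lambda\big(t+W_1+\min(t,1)\big).$$

*(3)* By the same argument, $\mathsf H'X=\mathsf S_0(X+\Lambda(t-2W_1))-\Lambda(t-W_1)$ returns the value of $X$ at the largest even integer not exceeding $k$. The two sampled times are $k$ and $k-1$ in some order. Take $\mathsf DX=\mathsf HX+\mathsf H'X-X$. ∎

**Theorem 4.3.** *The following can be done in polynomial time.*

1. *Given a quantified Boolean formula, construct an acyclic circuit and a time $T$ such that the last gate has $U_m(T)=1$ if the formula is true, and $U_m(T)=0$ otherwise.*
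2. *For a fixed language in EXPTIME and a given word, construct a circuit with $\rho(|P|)<\frac18$ and a time $T$ such that $U_m(T)\in(0,1]$ if the word is in the language, and $U_m(T)=0$ otherwise.*

**Proof.** The gate $\mathsf G_{\Lambda_XT}[X+\Lambda_Xt]$ equals $X(T)^+$ at time $T$, because its argument is nondecreasing. It therefore suffices to produce the required value in a signal. There are four steps.

*(i) Slots.* Say that a signal $X$ *shows* $\alpha$ in slot $l\in\{1,\dots,2^N\}$ if $X(2l-1)=0$ and $X(2l)=\alpha$. In that case $\mathsf P_0X$ shows $\alpha^+$ in slot $l$. So any expression made of linear combinations and positive parts can be evaluated slot by slot.

For any signal $Z$, the signal $Z-\mathsf HZ$ shows $Z(2l)-Z(2l-1)$. Taking $Z=t$ gives a signal $E$ that shows $1$ in every slot. Taking $Z=(t-W_{j+2})/2$, for $0\le j<N$, gives a signal that shows the binary digit of $l-1$ of weight $2^j$.

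*(ii) Formulas.* Let the variables be $y_0,\dots,y_{N-1}$, with $y_0$ innermost, and let $\varphi$ be the quantifier-free part. Negation is $1-\alpha$, and conjunction is $(\alpha+\alpha'-1)^+$. By (i) we obtain a signal $X_0$ such that $X_0(2l)$ is the value of $\varphi$ on the digits of $l-1$. Put

$$X_{j+1}=\begin{cases}\mathsf P_{j+1}X_j,& y_j\text{ existential},\\ -\mathsf P_{j+1}(-X_j),& y_j\text{ universal}.\end{cases}$$

By induction, for $1\le l\le2^{N-j}$, the number $X_j(2^{j+1}l)$ is the truth value obtained by quantifying $y_0,\dots,y_{j-1}$ and assigning the digits of $l-1$ to $y_j,\dots,y_{N-1}$. Hence $X_N(T)$ is the truth value of the formula. Lemma 4.2 is used polynomially often, so all coefficients have polynomial bit length. This proves part 1.

*(iii) Machines.* Take a deterministic machine for the language with one two-sided tape, alphabet $\{0,1\}$ and blank $0$, using a suitable input encoding. Choose $N$, polynomial in the input length, so that the machine halts in fewer than $2^N$ steps. Halting configurations are left unchanged by further steps.

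We use the Cantor encoding familiar from Siegelmann and Sontag (1995). A half-tape $a_1a_2\dots$ is stored as $\sigma=\sum_k2a_k3^{-k}\in[0,1]$. Its first symbol is

$$a_1=(3\sigma-1)^+-(3\sigma-2)^+ .$$

Removing that symbol gives $3\sigma-2a_1$, and prefixing a symbol $a$ gives $(\sigma+2a)/3$.

A configuration is the vector of the two half-tapes and the indicators of the control states. For $\chi\in\{0,1\}$ and $y\in[0,1]$ we have $\chi y=(\chi+y-1)^+$. So we can compute the result of every transition rule, multiply it by the indicator that this rule applies, and sum over the rules. One machine step is thus a fixed expression in affine maps and positive parts.

Append a coordinate that equals $1$ and is left unchanged, and use it in place of every constant. The step becomes a map $\Phi$ made of linear combinations and positive parts, so $\Phi(\lambda v)=\lambda\Phi(v)$ for $\lambda\ge0$. A similar scaling coordinate is used by Blondel et al. (2001). Let $v_l$ encode the configuration after $l-1$ steps.

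*(iv) Feedback.* Reserve one gate $U_a$ for each coordinate $a$, with $\ell_a=2$, and leave its input open for now. Put $X_a=U_a-t$. Without creating cycles, build the vector of signals

$$X'=\Phi[\mathsf D^2X]+(E-\mathsf D^2E)\,v_1,$$

where $\Phi[\cdot]$ is the slotwise evaluation from (i). Close the loop by setting $U_a=\mathsf G_0[t+\lambda X'_a]$.

The resulting matrix is $P=P_0+\lambda P_1$, with $P_0$ strictly lower triangular. Put $r=(I-8|P_0|)^{-1}\mathbf 1$. Choose a rational $\lambda\in(0,1]$ of polynomial bit length such that

$$8\lambda|P_1|r<\mathbf 1\quad\text{and}\quad\lambda\Lambda_{X'_a}\le1\text{ for all }a.$$

The first condition gives $8|P|r<r$, so $\rho(|P|)<\frac18$. The second gives (5), so all the bounds used in the construction are valid. It also makes $t+\lambda X'_a$ nondecreasing. Therefore $U_a=t+\lambda X'_a$, that is, $X=\lambda X'$.

In slot $1$, the signal $\mathsf D^2X$ shows $0$, so $X$ shows $\lambda v_1$. If $X$ shows $\lambda^{l-1}v_{l-1}$ in slot $l-1$, then in slot $l$ it shows $\lambda\Phi(\lambda^{l-1}v_{l-1})=\lambda^lv_l$. At time $T$, the coordinate of $X$ that indicates the accepting state is therefore $\lambda^{2^N}$ if the machine accepts, and $0$ otherwise. Adding the final gate does not change the spectral radius. This proves part 2. ∎

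## 5. Applications to Quantized Consensus

We now realize circuits by system (1). The first step is a normalization.

**Lemma 5.1.** *A circuit with $\rho(|P|)<\frac18$ and a rational time $T>0$ can be replaced in polynomial time by a circuit with gates $0,\dots,m$ and a new time $T\ge1$, preserving the value $U_m(T)$ and acyclicity. One also obtains rationals $\gamma_i\in(0,\frac12]$ and a power $\beta$ of $\frac12$ such that, for all $i$,*

$$|b_i|+\sum_j|p_{ij}|\le\tfrac14,\qquad \gamma_ic_i\in\{0,\tfrac12\},\qquad \gamma_iz_i\le1,\qquad u_i\le\beta\le\gamma_i/4\tag{8}$$

*almost everywhere on $[0,T]$.*

**Proof.** Add the gate $U_0=\mathsf G_1[t]=(t-1)^+$, whose slack never exceeds $c_0$. In every other gate, replace $b_it$ by $b_iU_0-c_i(t-U_0)$, and then replace $c_i$ by $0$. This delays the solution by one time unit, so we increase $T$ by $1$. The spectral radius is unchanged.

Next let $r=(I-8|P|)^{-1}\mathbf 1\ge\mathbf 1$, and note that $r_0=1$. Multiply $U_i$, $Y_i$ and $c_i$ by $r_m/r_i$. This leaves $U_m$ unchanged, makes the row sums of $|P|$ smaller than $\frac18$, and gives $c_0=r_m\ge1$.

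Put $\gamma_0=1/(2c_0)$ and $\ell=(I-|P|)^{-1}|b|$. For $i\ge1$ we have $z_i\le2\ell_iT$, so we take $\gamma_i=1/(2+2\ell_iT)$. Let $\beta$ be the largest power of $\frac12$ not exceeding $\min_i\gamma_i/4$.

Finally, divide $b$ and multiply $T$ by $\lceil\max_i\ell_i/\beta\rceil$. This only slows down time. It makes $u_i\le\beta$ and $|b_i|\le\beta\le\frac18$. ∎

**Lemma 5.2.** *Given a circuit as produced by Lemma 5.1, with $U_m(T)\le1$, one can construct in polynomial time an instance in which*

$$x_o(t)=\tfrac12-U_m(\min(t,T))\quad\text{for all }t\ge0 .$$

*Its digraph is strongly connected, has unit weights and has in-degree at most two. Its initial states lie in $\{0,\pm\frac12,\pm1\}$.*

**Proof.** We specify the graph together with states and outputs that satisfy (2) on $[0,T]$. By Lemma 3.1, they form the unique solution.

There is a *ground* $g$ with state and output $0$. All other agents come in pairs, consisting of an *upper* agent $v$ and its *mirror* $\bar v$. The mirror has the opposite state and output, and listens to the mirror images of the in-neighbors of $v$. Here $g$ is its own mirror image. This is the usual double cover for removing signs (Gremban, 1996). Since $\mathcal F[q]$ is odd, we need only check the upper agents and $g$.

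Each upper agent will have its state in $[-\frac12,1]$, and its output will satisfy

$$\nu_v=0\text{ if }x_v<\tfrac12,\qquad \nu_v\in[0,1]\text{ if }x_v=\tfrac12,\qquad \nu_v=1\text{ if }x_v>\tfrac12 .\tag{9}$$

In particular, an upper agent can rest at $\frac12$ by outputting the mean of the outputs of its in-neighbors, provided this mean lies in $[0,1]$. The construction has four steps.

*(i) Averagers.* Let each of $v_1,\dots,v_k$ be an upper agent or $g$, and let $n_1,\dots,n_k$ be positive integers with sum $M$. We build an upper agent $v_0$ with output $\alpha=\sum_{j\ge1}n_j\nu_{v_j}/M$, in the manner of the sampling trees of Knuth and Yao (1976).

Let $D$ be the least integer with $2^D>M$, and put $n_0=2^D-M$. For each $j=0,\dots,k$ and each power $2^h$ in the binary expansion of $n_j$, create an agent of level $h$ that listens only to $v_j$. Then, for $h=0,\dots,D-1$ in turn, pair the agents of level $h$. For each pair, create an agent of level $h+1$ that listens to both.

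The sum of $2^{\mathrm{level}}$ over the unpaired agents is always $2^D$. So the pairing is possible, and it ends with one agent of level $D$, which we take as $v_0$. Each level has at most $2(k+1)$ agents.

Place all new agents at $\frac12$. Give $v_0$ the output $\alpha$, and give the others, in order of creation, the mean output of their in-neighbors. The mean received by $v_0$ is then $2^{-D}(n_0\alpha+M\alpha)=\alpha$, so all the new agents rest.

By assigning unused weight to $g$, we can realize any nonnegative rational combination of upper outputs whose coefficients sum to at most $1$.

*(ii) The source.* The upper agent $e$ has state $1-t/(2T)$ and output $1$. It listens only to an averager of $e$ and $g$ with output $1-1/(2T)$. This gives it the required velocity. Constant terms in the combinations below are supplied by $e$.

*(iii) Gates.* Gate $i$ is represented by an upper agent $i$ with state $\frac12-\gamma_iz_i$ and output $u_i$. By (6) and (8), it satisfies (9), stays in $[-\frac12,\frac12]$, and starts at $0$ or $\frac12$.

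Create a chain of $\log_2(1/\beta)$ upper agents at $\frac12$. The first listens to $e$ and to the mirror of $i$. Each later one listens to its predecessor and to the mirror of $i$. The $k$th has output $2^{-k}-(1-2^{-k})u_i$, which lies in $[0,1]$ because $u_i\le\beta$. The last output is $\eta_i=\beta-(1-\beta)u_i$.

Put $\kappa_i=(1-\gamma_i/2)/(1-\beta)\le1$, and consider

$$\begin{aligned}A_i&=(1-\gamma_i/2)u_i+\kappa_i\beta+\gamma_i\Big(b_i^++\sum_jp_{ij}^+u_j\Big),\\ B_i&=\kappa_i\eta_i+\gamma_i\Big(b_i^-+\sum_jp_{ij}^-u_j\Big).\end{aligned}$$

We have $\kappa_i=1-\gamma_i/2+\kappa_i\beta\le1-\gamma_i/4$. By (8), the coefficients in each combination sum to at most $\kappa_i+\gamma_i/4\le1$. So both are outputs of averagers.

Let agent $i$ listen to the averager for $A_i$ and to the mirror of the averager for $B_i$. By (6), its velocity is

$$A_i-B_i-2u_i=\gamma_i\Big(b_i+\sum_jp_{ij}u_j-u_i\Big)=-\gamma_i\dot z_i,$$

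as required.

*(iv) The agents $o$ and $g$.* The upper agent $o$ has state $\frac12-U_m$ and output $0$. It listens only to the mirror of agent $m$, so its velocity is $-u_m$. Finally, build an averager of all upper agents created so far, with equal weights. Let $g$ listen to this averager and to its mirror. Their outputs cancel, so $g$ rests.

Every agent has a path to $g$ through the last averager or its mirror. Conversely, $g$ reaches $e$, and $e$ reaches every gate agent through the term $\kappa_i\beta$. The same holds for the mirrors. Every remaining agent is reached from these. Hence the digraph is strongly connected.

At time $T$ all states lie in $[-\frac12,\frac12]$, so the solution is constant from then on. ∎

We can now prove the main result.

**Theorem 5.3.** *Consider system (1) with $\Delta=1$ on strongly connected digraphs with unit weights and in-degree at most two, with initial states in $\{0,\pm\frac12,\pm1\}$.*

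1. *Given that $x_o(\infty)\in\{-\frac12,\frac12\}$, it is PSPACE-complete to decide which value occurs. In particular, approximating $x_o(\infty)$ with error less than $\frac12$ is PSPACE-hard.*
2. *It is EXPTIME-complete to decide whether $x_o(\infty)=x_o(0)$. In particular, there is $c>0$ such that no deterministic algorithm decides this in time $O(2^{n^c})$.*

**Proof.** Apply Lemmas 5.1 and 5.2 to the circuits of Theorem 4.3, noting that an acyclic circuit has $\rho(|P|)=0$. In the first reduction, $x_o(\infty)=-\frac12$ for true formulas and $x_o(\infty)=\frac12$ for false ones. In the second, $x_o(\infty)\ne x_o(0)$ exactly for the words in the language, and EXPTIME is closed under complement.

Membership follows from Theorem 3.5, using part 4 with $\varepsilon=\frac14$ for the first problem and part 2 for the second. The last claim follows by reducing a language in EXPTIME that cannot be decided in time $O(2^k)$, since $n$ is polynomial in the input length $k$. ∎

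**Remark.** In these instances $x_o$ is monotone, so it is also EXPTIME-hard to decide whether agent $o$ ever moves. The agents that generate $W_0$ switch at least $2^N$ times. Thus the bound on the number of switches in Theorem 3.2 is tight up to the polynomial in the exponent.

**Remark.** The hard instances use sliding motions and have exponentially long settling times. Long settling times alone do not cause hardness, since the limit of the linear protocol on the same digraphs is found by solving one linear system.

By Theorem 3.5, the first part of Theorem 5.3 cannot hold on balanced graphs unless P = PSPACE. Hardness returns there at higher precision.

**Theorem 5.4.** *Consider instances with $K=3$ and rational weights.*

1. *On balanced strongly connected digraphs, deciding whether $x_o(\infty)=x_o(0)$ is EXPTIME-complete.*
2. *On connected undirected graphs, approximating $x_o(\infty)$ within an error $\varepsilon$ given in binary is PSPACE-hard.*

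**Proof.** *(1)* In the graph of Lemma 5.2, replace $a_{ij}$ by $w_ia_{ij}$. The new Laplacian $\operatorname{diag}(w)L$ has zero column sums, so the graph is balanced.

Let $\theta_v$ be $\frac12$ for upper agents, $-\frac12$ for mirrors and $0$ for $g$. By (9), the states $\theta_v+w_v(x_v(t)-\theta_v)$, with the old outputs, solve the new system on $[0,T]$. They reach $\mathcal Q$ at time $T$. The displacement of $o$ is multiplied by $w_o>0$, so hardness is preserved. Membership follows from Theorem 3.5.

*(2)* Take the acyclic circuit of a formula, normalized by Lemma 5.1. Put

$$\delta=\frac1{16(T^2+\max_ic_i)},\qquad \mu_i=\delta^{i+1}.$$

Define a perturbed circuit by $\tilde p_{ij}=p_{ij}$ for $j\le i$ and $\tilde p_{ij}=\delta^{j-i}p_{ji}$ for $j>i$. Then the matrix $(\mu_i\tilde p_{ij})$ is symmetric.

The added entries of each row have absolute sum at most $\delta/2$. Hence $|b_i|+\sum_j|\tilde p_{ij}|<\frac12$, and (5) gives $\tilde u_i\le1$. By (4), the number $\xi=\max_{i,\,t\le T}|\tilde U_i(t)-U_i(t)|$ satisfies $\xi\le\xi/4+\delta T/2$. So $\xi\le\delta T$.

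Take a ground $g$, upper agents $e,o,0,\dots,m$, and their mirrors. Insert the following undirected edges and their mirror images:

- for $j<i$, an edge of weight $\mu_i|p_{ij}|$ joining $i$ to $j$ if $p_{ij}>0$, and to the mirror of $j$ if $p_{ij}<0$;
- an edge of weight $\mu_i|b_i|$ joining $i$ to $e$ if $b_i>0$, and to the mirror of $e$ if $b_i<0$;
- an edge of weight $\mu_m/2$ joining $m$ to $o$, and one of weight $1/(2T)$ joining $e$ to $g$;
- an edge joining each gate agent $i$ to $g$, with the positive weight that brings the degree of $i$ to $\mu_i$.

This graph is connected. Give gate agent $i$ the output $\tilde u_i$, give $e$ the output $1$, and give $o$ and $g$ the output $0$. Mirrors have opposite outputs and states. By (6) and the symmetry of $(\mu_i\tilde p_{ij})$, the equation $\dot x=-L\nu$ is satisfied by

$$x_i=\tfrac12-\mu_i\tilde z_i,\qquad x_o=\tfrac12\mu_m\tilde U_m,\qquad x_g=0 .$$

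These states lie in $[-\frac12,\frac12]$ up to time $T$, since $\tilde z_i\le c_i+2T$ and $\tilde U_m\le T$. Their outputs are admissible by (6).

Start $e$ at $1$. Its velocity lies between $-1/(2T)-\delta$ and $-1/(2T)$, because $\sum_i2\mu_i|b_i|\le\delta$. So it reaches $\frac12$ at a time $T'\in[T-2\delta T^2,T]$. Until then we have a solution of (2), and at time $T'$ it enters $\mathcal Q$. Consequently

$$\Big|\frac{2x_o(\infty)}{\mu_m}-U_m(T)\Big|=|\tilde U_m(T')-U_m(T)|\le2\delta T^2+\delta T\le\frac3{16}.$$

An approximation of $x_o(\infty)$ within $\varepsilon=\mu_m/8$ thus determines $U_m(T)\in\{0,1\}$. This $\varepsilon$ has polynomial bit length. ∎

**Remark.** The asymmetric quantizer $\lfloor z/\Delta\rfloor\Delta$ of Wei et al. (2017) equals $q(z-\Delta/2)$. All results therefore hold for it after a translation of the states. They also hold for Krasovskii solutions, which satisfy the same inclusion (2).

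## 6. Conclusions

We studied the prediction of the final state of uniformly quantized consensus on fixed strongly connected digraphs. Convergence to a common cell gives error $\Delta/2$ in polynomial time. Any smaller error is PSPACE-hard to achieve, and exact prediction is EXPTIME-complete, already with three cells, unit weights and in-degree at most two. Two cells allow exact prediction in polynomial time, and balanced graphs allow approximation in time polynomial in the instance size and $1/\varepsilon$. For undirected graphs, our results place exact prediction between PSPACE-hardness and an exponential-time algorithm. Closing this gap, and treating the logarithmic quantizer, remain open.

## References

Berman, A. and Plemmons, R.J. (1994). *Nonnegative Matrices in the Mathematical Sciences*. SIAM.

Blondel, V.D., Bournez, O., Koiran, P., Papadimitriou, C.H., and Tsitsiklis, J.N. (2001). Deciding stability and mortality of piecewise affine dynamical systems. *Theoretical Computer Science*, 255, 687–696.

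Ceragioli, F., De Persis, C., and Frasca, P. (2011). Discontinuities and hysteresis in quantized average consensus. *Automatica*, 47(9), 1916–1928.

Chandrasekaran, R. (1970). A special case of the complementary pivot problem. *Opsearch*, 7, 263–268.

Chistikov, D., Lisowski, G., Paterson, M., and Turrini, P. (2020). Convergence of opinion diffusion is PSPACE-complete. *Proc. AAAI*. arXiv:1912.09864.

Crandall, M.G. and Liggett, T.M. (1971). Generation of semi-groups of nonlinear transformations on general Banach spaces. *American Journal of Mathematics*, 93, 265–298.

Disser, Y. and Skutella, M. (2015). The simplex algorithm is NP-mighty. *Proc. SODA*.

Fearnley, J. and Savani, R. (2015). The complexity of the simplex method. *Proc. STOC*.

Filippov, A.F. (1988). *Differential Equations with Discontinuous Righthand Sides*. Kluwer.

Frasca, P. (2012). Continuous-time quantized consensus: convergence of Krasovskii solutions. *Systems & Control Letters*, 61(2), 273–278.

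Gamarnik, D. and Katz, D. (2010). Stability of Skorokhod problem is undecidable. arXiv:1007.1694.

Goles, E., Montealegre, P., Salo, V., and Törmä, I. (2016). PSPACE-completeness of majority automata networks. *Theoretical Computer Science*, 609. arXiv:1501.03992.

Gremban, K.D. (1996). *Combinatorial Preconditioners for Sparse, Symmetric, Diagonally Dominant Linear Systems*. PhD thesis, Carnegie Mellon University.

Harrison, J.M. and Reiman, M.I. (1981). Reflected Brownian motion on an orthant. *Annals of Probability*, 9, 302–308.

Hartmanis, J. and Stearns, R.E. (1965). On the computational complexity of algorithms. *Transactions of the American Mathematical Society*, 117, 285–306.

Knuth, D.E. and Yao, A.C. (1976). The complexity of nonuniform random number generation. In *Algorithms and Complexity: New Directions and Recent Results*. Academic Press.

Kruzhkov, S.N. (1970). First order quasilinear equations in several independent variables. *Mathematics of the USSR-Sbornik*, 10, 217–243.

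Siegelmann, H.T. and Sontag, E.D. (1995). On the computational power of neural nets. *Journal of Computer and System Sciences*, 50, 132–150.

Stockmeyer, L.J. and Meyer, A.R. (1973). Word problems requiring exponential time. *Proc. STOC*.

Wei, J., Yi, X., Sandberg, H., and Johansson, K.H. (2017). Nonlinear consensus protocols with applications to quantized systems. arXiv:1704.03054.

Wei, J., Yi, X., Sandberg, H., and Johansson, K.H. (2019). Nonlinear consensus protocols with applications to quantized communication and actuation. *IEEE Transactions on Control of Network Systems*, 6(2).
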